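# On $Q^{-1/2}$ Networks That Attain Full-Matrix Regret Bounds in Nearly Linear Time per Sample

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive whitening networks, and the second-order learning rules built on the same matrix, spend order $d^2$ operations on each $d$-dimensional pattern. We show that nearly linear cost suffices for online linear prediction. Our randomized networks attain, within a factor $1+\epsilon$, the worst-case regret bounds of: 1) full-matrix AdaGrad, for Lipschitz convex losses; and 2) the online Newton step, for squared, logistic and similar losses. They process $T>d$ patterns in $\tilde O(dT+d^3)$ operations, which for $T\ge d^2$ is the cost of reading the data up to logarithmic factors. With fast matrix multiplication, the average cost is subquadratic for every $T>d$. Nothing is assumed about the distribution, spectrum or sparsity of the patterns, and each pattern may be chosen after the earlier outputs have been seen. As a consequence, the class separability of the two-class Fisher discriminant is attained online, at the same cost, up to an error of order $(d\log T)/T$.**

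***Index Terms*—Adaptive learning, linear discriminant analysis, online Newton step, regret, whitening networks.**

## I. Introduction

Chatterjee and Roychowdhury [7] showed that several class-separability features can be extracted from a flow of data by one common device. It is a linear layer that learns $Q^{-1/2}$, where $Q$ is the correlation matrix of the input, while the next layer is trained on its output. The same matrix is the preconditioner of full-matrix AdaGrad [13]. Its square appears in recursive least squares and in the online Newton step [18].

These methods are much less sensitive to ill-conditioning than gradient descent. However, they use all $d^2$ weights on every pattern, whereas gradient descent uses $d$. Updating less often does not remove the difficulty. If the weights are held fixed for $n$ rounds, the source can repeat each example $n$ times, and every error is paid for $n$ times.

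We prove that the guarantees of the full-matrix methods can nevertheless be had at nearly the cost of gradient descent.

### A. Algorithms and Networks Presented Here

*The Nested Algorithm:* As noted in [7], a whitening layer is determined only up to an orthogonal transformation of its outputs. We use this freedom to mix the hidden units at random and discard half of them. Repeating the operation gives a nest of layers, in which a layer with about $n$ units serves the next $n$ patterns.

Each smaller layer is slightly amplified. On the span of the patterns that it serves, its quadratic form then dominates that of its parent. The outputs need not be close to those of the exact algorithm. Domination ensures that their *cumulative* error has the favorable sign (Theorem 1).

*Networks for Prediction and Discrimination:* A small bank of nested networks attains the AdaGrad bound (Theorem 2). Two nested networks attain the Newton bound (Theorem 3). Both results hold with high probability, against all comparison vectors at once. The second gives an online Fisher discriminant with a finite-sample guarantee (Corollary 1).

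### B. Earlier Work

*Exact Methods:* Logarithmic regret for online least squares is obtained in [3], [26], and for exp-concave losses in [18]. Recent work removes expensive projections from the Newton step [23] and from matrix versions of AdaGrad [19]. To our knowledge, all earlier methods with these guarantees on arbitrary sequences cost at least order $d^2$ per pattern.

*Cheaper Methods:* Fast least-squares filters [8] need shift structure in the patterns. Low-rank sketches [15], [22], [27] have regret bounds with an additional term that depends on the discarded spectrum. The linear-time method of [12] recovers a full-matrix bound under a condition on the gradients and the comparator. Godichon-Baggioni *et al.* [17] combine a recursion of the type in [7] with minibatches and obtain $O(dT)$ cost. Their guarantee is asymptotic and assumes independent samples.

*Least-Squares Solutions:* Offline, approximate least squares costs $\tilde O(dT+d^3)$ operations [9]. Jiang, Peng and Weinstein [20] maintain a constant-factor approximate solution under row insertions at nearly linear amortized cost. Such a guarantee concerns past data and does not give sublinear regret. They also show that, under the online matrix–vector conjecture, a highly accurate solution requires $d^{2-o(1)}$ time per insertion. Our networks do not maintain such a solution.

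*Borrowed Tools:* Random ensembles and covariance inflation come from ensemble Kalman filtering [1], [14]. Binary hierarchies in time go back to [5]. We use fast embeddings from [21], [24] and the union bound over output histories from [4]. The sampling rule of Section III-C is that of [10], studied for adaptive inputs in [20], and we claim no novelty for it. The new ingredients are the nested algorithm and its one-sided inequality.

Section II states the learning problems. Section III gives the training algorithms, and Section IV assembles the networks. Section V contains concluding remarks.

## II. The Learning Problems

### A. Online Linear Prediction

Let $T>d\ge2$ and $B\ge1$. In round $t=1,\dots,T$, a source presents a pattern $x_t\in R^d$ with $\|x_t\|\le1$. The network publishes an output $z_t\in[-B,B]$. The source then chooses a convex loss $\ell_t$ and returns a subgradient $\ell_t'(z_t)\in[-1,1]$.

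The source sees all published outputs, but not the weights or random choices of the network. By conditioning on its private randomness, we may take it to be deterministic. The regret is

$$R_T(u)=\sum_{t=1}^T\big[\ell_t(z_t)-\ell_t(u^\top x_t)\big],\qquad u\in\mathcal U=\{u:|u^\top x_t|\le B\text{ for all }t\}.$$

We write $G_t=\sum_{i\le t}\ell_i'(z_i)^2x_ix_i^\top$.

### B. The Full-Matrix Bounds

With gain $\eta>0$, the analysis of full-matrix AdaGrad [13] bounds the regret by

$$\mathcal A_T(u)=\frac1{2\eta}u^\top(I+G_T)^{1/2}u+\eta\operatorname{tr}G_T^{1/2}.\tag{1}$$

Suppose also that, for some $\alpha\in(0,1]$ and all $v,z\in[-B,B]$,

$$\ell_t(v)\ge\ell_t(z)+\ell_t'(z)(v-z)+\frac\alpha2\ell_t'(z)^2(v-z)^2.\tag{2}$$

For a regularization $\lambda\in(0,1]$, the analysis of the online Newton step [18], [22] then gives the bound

$$\mathcal N_T(u)=\frac\lambda2\|u\|^2+\frac1{2\alpha}\ln\det\Big(I+\frac\alpha\lambda G_T\Big).\tag{3}$$

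The logistic loss satisfies (2) with $\alpha$ depending only on $B$. The squared loss $(v-y_t)^2/4$, with $|y_t|\le B=1$, satisfies it with $\alpha=1/2$ for all real $v$.

### C. Measure of Cost

We count arithmetic operations on real numbers, including square roots. Fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Let $\epsilon,\delta\in(0,1)$ be the accuracy and the failure probability. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(dTB/(\lambda\delta))$. Put

$$\mathcal C(d,T)=dT\,(1+d^2/T)^{\omega-2}.\tag{4}$$

Ordinary multiplication gives $\mathcal C=dT+d^3$. In general, $\mathcal C/T=O(d^{\omega-1})$.

## III. Training Algorithms

We first solve an auxiliary problem. In each round an algorithm receives $x_t$, returns a pair $(r_t,h_t)$ with $h_t\ge0$, and then receives a function $f_t$. The number $r_t$ plays the role of a prediction, and $h_t$ that of its variance.

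*Assumption (A1):* Each $x_t$ is a fixed function of symbols $o_1,\dots,o_t$ from an alphabet of at most $2^\beta$ letters, where $\beta\ge1$. The symbol $o_t$ may depend on everything that happens before $x_t$ is presented.

*Assumption (A2):* Each $f_t$ is a polynomial of degree at most two, with $f_t''=q_t\ge0$. Its coefficients may depend on everything that happens before it is presented.

Define the score of round $t$ by

$$\Psi_t=\min_v\Big\{f_t(v)+\frac{(v-r_t)^2}{2h_t}\Big\},\tag{5}$$

with $\Psi_t=f_t(r_t)$ if $h_t=0$.

### A. The Exact Update of One Layer

A *layer* is a pair $(w,W)$ with $w\in R^d$ and $W\in R^{d\times s}$. The columns of $W$ are its hidden units. For a block $\mathcal I$ of consecutive rounds and $t\in\mathcal I$, define

$$V^{\mathcal I}(w,W)=\min_{\xi\in R^s}\Big\{\frac12\|\xi\|^2+\sum_{i\in\mathcal I}f_i\big(x_i^\top(w+W\xi)\big)\Big\},$$

$$\sigma_t^{\mathcal I}(W)=x_t^\top W\Big(I+\sum_{i\in\mathcal I,\,i<t}q_iW^\top x_ix_i^\top W\Big)^{-1}W^\top x_t.$$

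Let $Y$ have columns $\sqrt{q_i}\,W^\top x_i$ for those $i\in\mathcal I$ with $q_i>0$. Let $LL^\top=I+Y^\top Y$ be the Cholesky factorization. The *update of the layer on $\mathcal I$* is the square-root filter step [2]

$$\begin{aligned}W^+&=W\big(I-YL^{-\top}(L+I)^{-1}Y^\top\big),\\ w^+&=w-W^+(W^+)^\top\sum_{i\in\mathcal I}f_i'(x_i^\top w)\,x_i.\end{aligned}\tag{6}$$

If $Y$ is empty, then $W^+=W$. For a single pattern, the first line is an anti-Hebbian whitening rule.

*Lemma 1:* If the block $\mathcal J$ immediately follows $\mathcal I$, then

$$V^{\mathcal I\cup\mathcal J}(w,W)=V^{\mathcal I}(w,W)+V^{\mathcal J}(w^+,W^+),$$

and $\sigma_t^{\mathcal I\cup\mathcal J}(W)=\sigma_t^{\mathcal J}(W^+)$ for $t\in\mathcal J$. If $|\mathcal I|\le\min(d,s)$ and $Y$ has $m$ columns, then (6) costs $O(ds(1+m)^{\omega-2})$ operations.

*Proof:* Put $Z=L^{-\top}(L+I)^{-1}$ and $F=I-YZY^\top$. Then

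$$Z+Z^\top-ZY^\top YZ^\top=Z(L+I)(L+I)^\top Z^\top=(I+Y^\top Y)^{-1}.$$

Hence $FF^\top=(I+YY^\top)^{-1}$.

The objective defining $V^{\mathcal I}$ has Hessian $I+YY^\top$, so its minimizer $\xi^*$ satisfies $w+W\xi^*=w^+$. The substitution $\xi=\xi^*+F\xi'$ turns this objective into $V^{\mathcal I}+\|\xi'\|^2/2$, and turns $w+W\xi$ into $w^++W^+\xi'$. This proves the first identity. The second follows from

$$F(I+F^\top AF)^{-1}F^\top=(I+YY^\top+A)^{-1},\qquad A\succeq0.$$

The matrix products in (6) split into $O(ds/m^2)$ products of $m\times m$ blocks. The factorization and inversions cost $O(m^\omega)$ by block recursion [6]. The vector operations cost $O(ds)$. □

The next lemma is the reason that a small layer can stand in for a large one.

*Lemma 2:* Suppose that $\rho\ge1$ and

$$\|W^\top x\|^2\le\|\hat W^\top x\|^2\le\rho\|W^\top x\|^2\quad\text{for all }x\in\operatorname{span}\{x_i:i\in\mathcal I\}.\tag{7}$$

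Then $V^{\mathcal I}(w,\hat W)\le V^{\mathcal I}(w,W)$, and $\sigma_t^{\mathcal I}(W)\le\sigma_t^{\mathcal I}(\hat W)\le\rho\,\sigma_t^{\mathcal I}(W)$ for $t\in\mathcal I$.

*Proof:* Fix $\xi$. For $x$ in the span, consider the linear functional $\hat W^\top x\mapsto\xi^\top W^\top x$. By (7), it is well defined and has norm at most $\|\xi\|$. It is therefore represented by a vector $\hat\xi$ with $\|\hat\xi\|\le\|\xi\|$ and $x_i^\top\hat W\hat\xi=x_i^\top W\xi$ for all $i\in\mathcal I$. This proves the first claim.

The second follows from (7) and the ridge regression identity

$$\sigma_t^{\mathcal I}(W)=\min_b\Big\{\Big\|W^\top\Big(x_t-\sum_{i\in\mathcal I,\,i<t}b_i\sqrt{q_i}\,x_i\Big)\Big\|^2+\|b\|^2\Big\}.\qquad\square$$

### B. The Nested Algorithm and a One-Sided Inequality

Put

$$J=\lceil\log_2d\rceil,\qquad\epsilon_0=\frac\epsilon{10J},\qquad\Lambda=\log\frac{2dT\beta}{\epsilon\delta}.$$

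Let $k$ be the least power of two above $C_0\epsilon_0^{-2}(\beta+\Lambda)\Lambda^4$, where $C_0$ is a sufficiently large absolute constant. A layer at level $j$ has $s_j=k2^j$ hidden units.

At the start, draw matrices $\Phi_j\in R^{s_{j-1}\times s_j}$ for $1\le j\le J$. The rows of $\Phi_j$ are independent uniformly chosen rows of the $\pm1$ Walsh–Hadamard matrix, divided by $\sqrt{s_{j-1}}$.

The algorithm is the following recursion.

> **Stage$(0,w,W)$:** Read the next pattern $x_t$. Return $r_t=x_t^\top w$ and $h_t=\|W^\top x_t\|^2$. Receive $f_t$.
>
> **Stage$(j,w,W)$, $j\ge1$:** Perform the following steps twice, or indefinitely if $j=J$.
>
> 1. Draw a fresh diagonal matrix $D$ of independent uniform signs, and set $\hat W=(1-2\epsilon_0)^{-1/2}WD\Phi_j^\top$.
> 2. Run Stage$(j-1,w,\hat W)$ on the next $2^{j-1}$ rounds.
> 3. Update $(w,W)$ on these rounds by (6).

Arguments are passed by value, so the weights learned in step 2 are discarded. We start with Stage$(J,0,\lambda^{-1/2}[I,0])$ and stop after round $T$. We call this the *nested network with regularization $\lambda$*. Here any $\lambda>0$ is allowed.

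*Lemma 3:* Let A1 and A2 hold. With probability at least $1-\delta$, every execution of step 1 satisfies (7), with $\rho=1+5\epsilon_0$, on the block handled in the following step 2.

*Proof:* See the Appendix. □

*Theorem 1:* Let A1 and A2 hold, and put $Q_t=\lambda I+\sum_{i\le t}q_ix_ix_i^\top$. With probability at least $1-\delta$, the nested network satisfies

$$\sum_{t=1}^T\Psi_t\le\min_{u\in R^d}\Big\{\frac\lambda2\|u\|^2+\sum_{t=1}^Tf_t(u^\top x_t)\Big\}\tag{8}$$

and

$$x_t^\top Q_{t-1}^{-1}x_t\le h_t\le(1+\epsilon)\,x_t^\top Q_{t-1}^{-1}x_t\qquad\text{for all }t.\tag{9}$$

If $q_t>0$ in at most $N$ rounds, the number of operations is

$$O\big(k\Lambda^2\,dT\,(1+Nd/T)^{\omega-2}\big).\tag{10}$$

*Proof:* Work on the event of Lemma 3. We claim that a call Stage$(j,w,W)$ that handles a block $\mathcal I$ satisfies

$$\sum_{t\in\mathcal I}\Psi_t\le V^{\mathcal I}(w,W),\qquad\sigma_t^{\mathcal I}(W)\le h_t\le\rho^j\sigma_t^{\mathcal I}(W).\tag{11}$$

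For $j=0$, these are equalities by definition.

For $j\ge1$, let $\mathcal I_1,\mathcal I_2,\dots$ be the blocks passed to level $j-1$. Let $(w_l,W_l)$ be the layer at the start of $\mathcal I_l$. The induction hypothesis, Lemma 2 and Lemma 1 give, in this order,

$$\sum_{t\in\mathcal I}\Psi_t\le\sum_lV^{\mathcal I_l}(w_l,\hat W_l)\le\sum_lV^{\mathcal I_l}(w_l,W_l)=V^{\mathcal I}(w,W).$$

For $t\in\mathcal I_l$, the same three facts place $h_t$ between $\sigma_t^{\mathcal I_l}(W_l)=\sigma_t^{\mathcal I}(W)$ and $\rho^j$ times this value. This proves (11). At the top level, (11) gives (8) and (9), because $\rho^J\le e^{\epsilon/2}\le1+\epsilon$.

For the cost, fix a level $j\ge1$ and put $n=2^{j-1}<d$. This level handles $\lceil T/n\rceil\le2T/n$ blocks, using $s_j=2kn$ units. Step 1 costs $O(dkn\Lambda)$ by the fast Hadamard transform. Step 3 costs $O(dkn(1+m)^{\omega-2})$, where $m$ counts the nonzero $q_t$ in the block.

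The average of $m$ over the blocks is at most $Nd/T$, and $(1+m)^{\omega-2}$ is concave in $m$. Summing over blocks and levels proves (10). Level zero adds only $O(dkT)$. □

*Remark on Inequality (8):* By Lemma 1, exact recursive least squares satisfies (8) with equality. Its regret analysis uses only one direction of that equality, and the amplification in step 1 preserves that direction. The price is the factor $1+\epsilon$ in (9). It depends on the depth of the nest and does not accumulate over time.

### C. Selecting the Patterns That Train the Hidden Units

By (10), we want few nonzero $q_t$. Suppose that weights $c_t\in[0,1]$ arrive adaptively, and that $\|x_t\|\le2B$. We wish to approximate

$$S_t=\lambda I+\sum_{i\le t}c_ix_ix_i^\top.$$

Put $\gamma=\epsilon/10$ and $\theta=\gamma^2/(2\ln^2(16T/\delta))$. The *selector* runs a nested network with accuracy $\gamma$ and failure probability $\delta/2$. After obtaining $h_t$ and $c_t$, it sets

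$$p_t=\min(1,c_th_t/\theta),\qquad q_t=\begin{cases}c_t/p_t&\text{with probability }p_t,\\0&\text{otherwise,}\end{cases}\tag{12}$$

and gives that network $f_t(v)=q_tv^2/2$.

*Lemma 4:* Let A1 hold. With probability at least $1-\delta$, inequality (9) holds with $\gamma$ in place of $\epsilon$, at most $\tilde O(d)$ of the $q_t$ are nonzero, and

$$(1-\gamma)S_t\preceq Q_t\preceq(1+\gamma)S_t\qquad\text{for all }t.\tag{13}$$

*Proof:* See the Appendix. □

## IV. Networks for Prediction and Class Separability

In this section, every nested network has accuracy $\gamma=\epsilon/10$. The failure probability $\delta$ is divided equally among the components.

### A. The Output Unit

Given a raw output $r_t$, we publish the nearest point $z_t$ of a uniform grid on $[-B,B]$. The grid contains both endpoints and has spacing at most $1/T$. The patterns are functions of the published outputs, so A1 holds with $\beta=O(\log(BT))$.

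We set $a_t=\ell_t'(z_t)$, except that $a_t=0$ if $|r_t|>B$ and $r_t\ell_t'(z_t)<0$. This is a standard way to handle clipping; see [11]. In the exceptional case, $z_t$ minimizes $\ell_t$ on $[-B,B]$. Consequently, in every round,

$$a_t(z_t-r_t)\le\frac1{2T},\qquad\ell_t(v)\ge\ell_t(z_t)+a_t(v-z_t)\quad(|v|\le B).\tag{14}$$

If (2) holds, it also holds at $z=z_t$ with $a_t$ in place of $\ell_t'(z_t)$.

Write $g_t=a_tx_t$ and $\hat G_t=\sum_{i\le t}g_ig_i^\top$. Then $\hat G_t\preceq G_t$.

### B. Network for the AdaGrad Bound

There is a function $\phi(s)=\sum_lb_l/(s+\mu_l)$, with $O(\gamma^{-1}\log(T/\gamma))$ terms and $b_l,\mu_l>0$, such that

$$s^{-1/2}\le\phi(s)\le(1+\gamma)s^{-1/2}\qquad(1\le s\le2T+2).\tag{15}$$

To see this, use $s^{-1/2}=\frac2\pi\int_0^\infty(s+y^2)^{-1}dy$. Restrict the integral to $[\gamma',\sqrt{2T+2}/\gamma']$, and take a Riemann sum on a geometric grid of ratio $1+\gamma'$. Each step has relative error $O(\gamma')$. Choosing $\gamma'$ as a small multiple of $\gamma$ and rescaling gives (15).

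The network has two parts:

1. A selector with regularization $1$ and weights $c_t=a_t^2$ produces $q_t$.
2. For each $l$, a nested network with regularization $1+\mu_l$ returns $(r_t^{(l)},h_t^{(l)})$ and receives $f_t(v)=a_tv+q_tv^2/2$.

The raw output is $r_t=\eta\sum_lb_lr_t^{(l)}$. All parts are trained simultaneously.

*Theorem 2:* For every source of Section II-A, with probability at least $1-\delta$, this network uses $\tilde O(\mathcal C(d,T))$ operations and satisfies

$$R_T(u)\le(1+\epsilon)\mathcal A_T(u)+1\qquad\text{for all }u\in\mathcal U.$$

*Proof:* Work on the event that Lemma 4 and Theorem 1 hold for all components. The cost follows from (10) with $N=\tilde O(d)$.

Let $Q_t=I+\sum_{i\le t}q_ix_ix_i^\top$ and $M=\sum_tg_t$. Dropping the term $q_tv^2/2$ in (5) shows that the score of network $l$ is at least $a_tr_t^{(l)}-a_t^2h_t^{(l)}/2$. Thus (8) and (9) give

$$\sum_ta_tr_t^{(l)}\le-\frac12M^\top(Q_T+\mu_lI)^{-1}M+\frac{1+\gamma}2\sum_tg_t^\top(Q_{t-1}+\mu_lI)^{-1}g_t.$$

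By (13), the eigenvalues of each $Q_t$ lie in $[1,2T+2]$. Multiply by $\eta b_l$, sum over $l$, and apply (15). Then add the inequality

$$-u^\top M\le\frac\eta2M^\top Q_T^{-1/2}M+\frac1{2\eta}u^\top Q_T^{1/2}u.$$

Together with (14), this yields

$$R_T(u)\le\frac12+\frac1{2\eta}u^\top Q_T^{1/2}u+\frac{\eta(1+\gamma)^2}2\sum_tg_t^\top Q_{t-1}^{-1/2}g_t.\tag{16}$$

The square root is operator monotone. By (13),

$$Q_T^{1/2}\preceq(1+\gamma)^{1/2}(I+G_T)^{1/2},\qquad Q_{t-1}^{-1/2}\preceq(1-\gamma)^{-1/2}(I+\hat G_{t-1})^{-1/2}.$$

Also $I+\hat G_{t-1}\succeq\hat G_t$. For $\nu>0$, concavity of $\operatorname{tr}X^{1/2}$ therefore gives

$$g_t^\top\big((1+\nu)I+\hat G_{t-1}\big)^{-1/2}g_t\le2\operatorname{tr}(\nu I+\hat G_t)^{1/2}-2\operatorname{tr}(\nu I+\hat G_{t-1})^{1/2}.$$

Sum over $t$ and let $\nu\to0$. The sum in (16) is then at most $2(1-\gamma)^{-1/2}\operatorname{tr}G_T^{1/2}$. Since $(1+\gamma)^2(1-\gamma)^{-1/2}\le1+\epsilon$, the theorem follows. □

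### C. Network for the Newton Bound

This network also has two parts, each with regularization $\lambda$:

1. A selector receives the augmented patterns $\bar x_t=(x_t,z_t)\in R^{d+1}$ and the weights $c_t=\alpha a_t^2/(1+\gamma)$. It produces $q_t$.
2. A nested network on the patterns $x_t$ returns $(r_t,h_t)$, where $r_t$ is the raw output. It receives $f_t(v)=a_t(v-z_t)+q_t(v-z_t)^2/2$.

Assumption A1 holds with $o_t=z_t$ for the first part, and with $o_t=z_{t-1}$ for the second.

*Theorem 3:* Suppose that the losses satisfy (2). With probability at least $1-\delta$, this network uses $\tilde O(\mathcal C(d,T))$ operations and satisfies

$$R_T(u)\le(1+\epsilon)\mathcal N_T(u)+1\qquad\text{for all }u\in\mathcal U.$$

For the squared loss of Section II-B, the bound holds for all $u\in R^d$.

*Proof:* Work on the event that Lemma 4 and Theorem 1 hold for the two parts. The cost follows as before.

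Put $v_t=u^\top x_t$. Applying (13) for the selector to the vector $(u,-1)$ gives

$$\sum_tq_t(v_t-z_t)^2\le\alpha\sum_ta_t^2(v_t-z_t)^2+\gamma\lambda(\|u\|^2+1).$$

By (2) and then (8),

$$R_T(u)\le-\sum_tf_t(v_t)+\frac{\gamma\lambda}2(\|u\|^2+1)\le\frac{(1+\gamma)\lambda}2\|u\|^2+\frac\gamma2-\sum_t\Psi_t.\tag{17}$$

Evaluating the minimum in (5) and using (14),

$$-\Psi_t=\frac{a_t^2h_t-2a_t(r_t-z_t)-q_t(r_t-z_t)^2}{2(1+q_th_t)}\le\frac1{2T}+\frac{1+\gamma}{2\alpha}\cdot\frac{c_th_t}{1+q_th_t}.\tag{18}$$

If $p_t=1$, then $q_t=c_t$. Suppose instead that $p_t<1$, and let $\bar Q_{t-1}$ be the matrix of the selector. Its leading $d\times d$ block is $Q_{t-1}$, so

$$c_tx_t^\top Q_{t-1}^{-1}x_t\le c_t\bar x_t^\top\bar Q_{t-1}^{-1}\bar x_t<\theta.$$

Hence $c_th_t\le(1+\gamma)\theta\le\gamma$. In either case,

$$\frac{c_th_t}{1+q_th_t}\le(1+\gamma)\frac{c_th_t}{1+c_th_t}.$$

Let $S_t=\lambda I+\sum_{i\le t}c_ix_ix_i^\top$ and $\tau_t=c_tx_t^\top S_{t-1}^{-1}x_t$. By (9) and the leading block of (13), $c_th_t\le\frac{1+\gamma}{1-\gamma}\tau_t$. Moreover,

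$$\sum_t\frac{\tau_t}{1+\tau_t}\le\sum_t\ln(1+\tau_t)=\ln\det(S_T/\lambda)\le\ln\det\Big(I+\frac\alpha\lambda G_T\Big).$$

Substitute these estimates in (18) and (17). The bound follows because $(1+\gamma)^3/(1-\gamma)\le1+\epsilon$.

For the squared loss, the exceptional case of Section IV-A never occurs, and (2) holds for all real $v$. The argument therefore applies to every $u$. □

### D. Network for Linear Discriminant Analysis

Let the patterns have labels $y_t=\pm1$, occurring with frequencies $P_1,P_2>0$. For a scalar sequence $z$, let $\operatorname{sep}(z)$ be its between-class scatter divided by its mixture scatter. We set $\operatorname{sep}(z)=0$ if $z$ is constant.

Let $S_b$ and $S_m$ be the between-class and mixture scatter matrices of the $T$ patterns. The best fixed linear feature is Fisher's. Its separability $\operatorname{sep}^*$ is the largest eigenvalue of $S_m^{-1}S_b$.

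*Corollary 1:* Run the network of Theorem 3 on the patterns $(x_t,1)/\sqrt2$ with the squared loss. With probability at least $1-\delta$, it uses $\tilde O(\mathcal C(d,T))$ operations and, whenever $S_m\succeq\lambda I$,

$$\operatorname{sep}(z)\ge\operatorname{sep}^*-\frac{O\big(d\log(T/\lambda)\big)}{P_1P_2T}.$$

Each feature $z_t$ is produced before its label is seen.

*Proof:* For two classes, $\operatorname{sep}(z)$ is the squared correlation between $z$ and $y$. Therefore

$$4P_1P_2\big(1-\operatorname{sep}(z)\big)=\min_{a,b}\frac1T\sum_t(y_t-az_t-b)^2\le\frac1T\sum_t(y_t-z_t)^2.$$

The best affine function of $x_t$ has mean squared error $4P_1P_2(1-\operatorname{sep}^*)$. Its slope $u$ satisfies $u^\top S_mu\le1$, and its intercept has magnitude at most $1+\|u\|$. Its coefficient vector thus has squared norm $O(1/\lambda)$. Apply Theorem 3 to that vector. □

## V. Concluding Remarks

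For linear prediction, the regret bounds of full-matrix AdaGrad and of the online Newton step do not require quadratic work per pattern. Once $T\ge d^2$, our networks attain them at a cost within logarithmic factors of the size of the input.

The results have limitations. The cost is amortized and counted in exact arithmetic, and the storage remains $\tilde O(d^2)$. The logarithmic factors are large and have not been optimized, and we report no simulations. The proof also relies on the source seeing only one rounded output per round. It does not cover general online convex optimization, where the whole weight vector is exposed.

It remains open whether the total cost can be lowered to $\tilde O(dT+d^\omega)$ at every horizon.

## Appendix

*Proof of Lemma 3:* A matrix $\Phi$ has the *restricted isometry property* of order $\nu$ and level $e$ if $\big|\|\Phi y\|^2-\|y\|^2\big|\le e\|y\|^2$ for every $y$ with at most $\nu$ nonzero entries. We use two published results.

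(a) Take $m\le s$ independent uniformly chosen rows of the $s\times s$ Hadamard matrix, and divide by $\sqrt m$. If
$$m\ge Ce^{-2}\nu\big(\log^4s+\log(1/\delta')\big),$$
then the resulting matrix has this property with probability at least $1-\delta'$. See [24] and [16, Theorem 12.32].

(b) Let $\mathcal E$ be a fixed finite set of vectors. Suppose that $\Phi$ has the property of order $\nu\ge40\ln(4|\mathcal E|/\delta')$ and level $\epsilon_0/4$. Let $D$ be a diagonal matrix of independent uniform signs. Then, with probability at least $1-\delta'$,
$$\big|\|\Phi Dy\|^2-\|y\|^2\big|\le\epsilon_0\|y\|^2\qquad\text{for all }y\in\mathcal E.$$
See [21, Theorem 3.1].

Fix a level $j$, put $n=2^{j-1}$, and let

$$\nu_j=\big\lceil40\ln\big(24T(9\cdot2^\beta)^n/\delta\big)\big\rceil=O\big(n(\beta+\Lambda)\big).$$

The matrix $\Phi_j$ has $kn$ rows. By (a) and the choice of $k$, with probability at least $1-\delta/2$ every $\Phi_j$ has the property of order $\nu_j$ and level $\epsilon_0/4$. Fix such matrices.

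Consider one execution of step 1, and condition on everything before $D$ is drawn. This fixes $W$ and the past symbols. By A1, there are at most $2^{\beta n}$ possible sequences of patterns in the coming block, and this list does not depend on $D$.

For each sequence in the list, the vectors $W^\top x_t$ span a space of dimension at most $n$. Its unit sphere has a $1/4$-net with at most $9^n$ points. Apply (b) to the union of these nets, with $\delta'=\delta/(6T)$.

A quadratic form bounded in magnitude by $\epsilon_0$ on a $1/4$-net is bounded by $2\epsilon_0$ on the sphere. Hence, outside an event of probability $\delta'$,

$$(1-2\epsilon_0)\|y\|^2\le\|\Phi_jDy\|^2\le(1+2\epsilon_0)\|y\|^2$$

on all of these spaces. In particular it holds on the space that actually occurs, however the symbols depend on $D$. Since $(1+2\epsilon_0)/(1-2\epsilon_0)\le1+5\epsilon_0$, this gives (7).

Step 1 is executed at most $2T+J\le3T$ times. A union bound completes the proof. □

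*Proof of Lemma 4:* Put $\sigma_t=x_t^\top Q_{t-1}^{-1}x_t$ and

$$\Delta_t=S_t^{-1/2}Q_tS_t^{-1/2}-I,\qquad A_t=S_t^{-1/2}S_{t-1}^{1/2},\qquad v_t=\sqrt{c_t}\,S_t^{-1/2}x_t.$$

Then

$$A_tA_t^\top+v_tv_t^\top=I,\qquad\Delta_t=A_t\Delta_{t-1}A_t^\top+Z_t,$$

where $Z_t=(q_t/c_t-1)v_tv_t^\top$, and $Z_t=0$ if $v_t=0$.

Freeze the process $\Delta$ just before the first round in which $h_t<\sigma_t$ or $\|\Delta_{t-1}\|>\gamma$. Both conditions are decided before the coin in (12) is tossed. Let $\mathbb E_t$ denote expectation over that coin.

Consider a round before freezing. If $p_t=1$ or $v_t=0$, then $Z_t=0$. Otherwise $S_t^{-1}\preceq2Q_{t-1}^{-1}$ gives $\|v_t\|^2/p_t\le2\theta$. Thus $Z_t=\zeta v_tv_t^\top/\|v_t\|^2$ for a scalar $\zeta$ with

$$\mathbb E_t\zeta=0,\qquad|\zeta|\le2\theta,\qquad\mathbb E_t\zeta^2\le2\theta\|v_t\|^2.$$

Let $\mu=\pm(2\theta)^{-1/2}$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we obtain $\log\mathbb E_te^{\mu Z_t}\preceq v_tv_t^\top$.

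For a fixed symmetric $H$ and a random symmetric $X$, we have $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}$ [25, Corollary 3.3]. Therefore

$$\mathbb E_t\operatorname{tr}e^{\mu\Delta_t}\le\operatorname{tr}\exp\left([A_t,v_t]\begin{bmatrix}\mu\Delta_{t-1}&0\\0&1\end{bmatrix}[A_t,v_t]^\top\right)\le\operatorname{tr}e^{\mu\Delta_{t-1}}+e.$$

The last step is Cauchy interlacing, since $[A_t,v_t]$ has orthonormal rows.

The frozen process thus satisfies $\mathbb E\operatorname{tr}e^{\mu\Delta_T}\le d+eT\le4T$. By Markov's inequality for both signs of $\mu$, its final norm exceeds $\gamma$ with probability at most

$$8Te^{-\gamma/\sqrt{2\theta}}=\delta/2.$$

By Theorem 1, inequality (9) fails with probability at most $\delta/2$. Outside these two events the process is never frozen, and (13) holds.

Finally, (9) and (12) show that every round with $q_t>0$ has $q_t\sigma_t\ge\theta/2$. Such a round multiplies $\det Q_{t-1}$ by at least $1+\theta/2$. The number $N$ of these rounds therefore satisfies

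$$N\ln(1+\theta/2)\le\ln\det(Q_T/\lambda)\le d\ln\big(2+8B^2T/\lambda\big).$$

Hence $N=\tilde O(d)$. □
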